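# Limits of the Supermartingale Condition for Non-Elitist Strategies

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Rudolph's convergence theory for non-elitist evolutionary algorithms requires the error to decrease on average. We show that this requirement can exclude convergence. Consider a $(1,\lambda)$-ES with spherical or Gaussian mutations on the strongly convex function $\|x\|^2+|x_1|$ in dimension $n\ge3$, started at a non-optimal point. If its error, or the logarithm of its error, is a supermartingale given the past parents, then it converges to the optimum with probability zero. This holds for every $\lambda\ge2$ and every step size rule, although spherical mutations of length $1/(t+1)$ give convergence. For single-parent strategies with independent isotropic directions and monotone selection, the same requirement costs $(K/(Cn^5))^{n-1}$ evaluations to halve the error from a point on a sharp ridge of slope $K$. The exponent of $K$ is optimal. Without the requirement, $O(n^2K^2)$ evaluations suffice on average.**

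*KeyWords*— **non-elitist evolution strategy, supermartingale, premature convergence, lower bound**

## I. Introduction

A non-elitist evolution strategy (ES) may replace its parent by a worse point, so its convergence cannot be deduced from monotonicity. Rudolph [1] proposed to use monotonicity on average. He gave conditions under which an error sequence $D_t=f(x_t)-f^*$ that is a supermartingale tends to zero almost surely (a.s.) and in mean, and he verified them for a $(1,\lambda)$-ES on $\|x\|^2$ in dimension three. The conditions were intended for functions that are strictly convex near the optimum. He later treated smooth strongly convex functions [2]. Auger and Hansen [3] showed that almost sure convergence on the sphere is governed by a weaker property, the average decrease of $\log D_t$.

Nonsmooth functions are known to be harder. Ridges slow down elitist selection [4], and they can defeat particular step size rules. The latter has been studied by approximate analyses for self-adaptation and related rules [5], [6], and rigorously for the success rule of the $(1+1)$-ES [7]. Cumulative adaptation near a linear constraint is analyzed in [8]. These results leave open whether a better rule, perhaps one that knows the function, restores convergence together with average decrease.

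This leads to our question: if a non-elitist strategy can solve a strictly convex problem, can its step sizes be chosen so that the supermartingale condition proves it?

In general they cannot. Add $|x_1|$ to the example of [1]. Then every step size rule that satisfies the supermartingale condition *fails to converge to the optimum, with probability one*. Passing to $\log D_t$ does not help, nor does looking a fixed number of generations ahead. Limits of a drift method are known for bit strings, where universal linear drift functions need not exist [9]. We know of no earlier result that makes average decrease of the error incompatible with convergence under all step size rules.

Section II fixes the notation and shows that our two test functions can be solved when average decrease is not demanded. Section III proves the counterexample. Section IV admits arbitrary mutation lengths and arbitrary monotone selection, and bounds the cost of average decrease. Section V discusses the scope of the results.

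## II. Basic Definitions and Results

Throughout, $n\ge3$ and $\nu$ is the uniform distribution on the unit sphere of $\mathbb R^n$. We write $\log_+=\max\{\log,0\}$. All objective functions have minimum $f(0)=0$, so $D_t=f(x_t)$. Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$. The larger filtration $\mathcal G_t$ contains everything that is decided before the mutation vectors of generation $t$ are drawn, including auxiliary randomness. A prime marks a value after one generation.

**Definition 1**
A *$(1,\lambda)$-ES*, $\lambda\ge2$, chooses a $\mathcal G_t$-measurable step size $l_t\ge0$. Its next parent is the best of the points $x_t+l_tu_{t,i}$, $i=1,\dots,\lambda$, with ties broken by index. The $u_{t,i}$ are independent copies of a rotation invariant vector $u$ and are independent of $\mathcal G_t$. We assume
$$\mathrm E\|u\|^2<\infty,\qquad \mathrm E\|u\|^{-1}<\infty. \tag{1}$$
□

Condition (1) holds for Gaussian mutations and for the *spherical* mutations $u\sim\nu$ of [1]. The rule for $l_t$ may use full knowledge of $f$.

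**Definition 2**
A strategy is *$k$-descending* if $\mathrm E[\log(D_{t+k}/D_t)\mid\mathcal F_t]$ exists and is at most $0$ a.s. for every $t$. It is *descending* if this holds with $k=1$. □

By Jensen's inequality, a strategy is descending whenever $(D_t)$, or $(D_t^q)$ for some $q>0$, is a supermartingale for $(\mathcal F_t)$ or for a larger filtration.

Besides the martingale convergence theorem and the maximal inequality, we use two theorems of Lévy [10]. The *zero-one law* says that $\Pr\{E\mid\mathcal F_t\}\to1_E$ a.s. for $E\in\sigma(x_0,x_1,\dots)$. The *conditional Borel–Cantelli lemma* says that events $E_t\in\mathcal G_{t+1}$ occur infinitely often a.s. on $\{\sum_t\Pr\{E_t\mid\mathcal G_t\}=\infty\}$.

**LEMMA 1**
Let $\omega\sim\nu$, let $w=(\omega_1,\dots,\omega_{n-1})$, and let $\beta$ be the uniform distribution on the unit ball of $\mathbb R^{n-1}$.

(a) The density of $\omega_1$ is proportional to $(1-s^2)^{(n-3)/2}$ and is at most $\sqrt n/2$.

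(b) The density of $w$ with respect to $\beta$ is at least $1/(2\sqrt n)$. It is at most $2$ where $\|w\|\le1/2$.

(c) $\Pr\{w\in S\}\le\beta(S)$ for every convex set $S$ containing $0$.

PROOF: Part (a) is standard. So is the formula $\mathrm E|\omega_n|\cdot(1-\|w\|^2)^{-1/2}$ for the density in (b). A real variable $X$ with density at most $h$ satisfies
$$\mathrm E|X-a|\ge1/(4h)\quad\text{for all }a. \tag{2}$$
Hence $1/(2\sqrt n)\le\mathrm E|\omega_n|\le1$, which gives (b). On each ray from $0$ the density is increasing with $\beta$-mean one, and $S$ is an initial segment of the ray. This gives (c). □

Our test functions are
$$g(x)=\|x\|^2+|x_1|,\qquad f_K(x)=K\|(x_1,\dots,x_{n-1})\|+|x_n|\quad(K\ge1).$$
The rest of this section serves only as a comparison for the negative results. It follows the classical analysis of subgradient methods, which tracks the distance to the optimum [11], and it uses a step length in the style of Polyak [12].

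**LEMMA 2**
Let $f$ be convex and $L$-Lipschitz on the ball of radius $\|x\|+l$ about $0$, and let $f(x)\ge4Ll>0$. With spherical mutations, the selected vector $u_*$ satisfies
$$\mathrm E\langle u_*,x\rangle\le-af(x),\qquad a=\frac{4^{-\lambda}}{3\lambda^2nL}.$$

PROOF: Put $e=-x/\|x\|$ and $\gamma=f(x)/(2\|x\|)\le L$, and note that $\|x\|\ge4l$. If $\|p-x\|\le l$, then $f(p-x)-f(p)\le2Ll-f(x)\le-f(x)/2$. By convexity, $f(p+se)\le f(p)-\gamma s$ for $0\le s\le\|x\|$.

Let $\tau_i=\langle u_i,e\rangle$. If $\tau_i>0$, reflecting $u_i$ in $e^\perp$ therefore raises the value of offspring $i$ by at least $2l\gamma\tau_i$. This can turn a winner into a loser, but not the reverse. Pairing each sample with its reflection gives, for $\tau=1/(2\sqrt n)$,
$$\mathrm E\tau_*\ge\tau\Pr\{\tau_*\ge\tau,\text{ and the two best values differ by less than }2l\gamma\tau\}.$$
By Lemma 1(a), all $\tau_i$ are at least $\tau$ with probability at least $4^{-\lambda}$. Condition on this event. Cover the possible values by $M\le3\sqrt nL/\gamma$ consecutive half-open intervals of length $2l\gamma\tau$. Let $p_j$ be their probabilities and $T_j=\sum_{i\ge j}p_i$. The two best values share an interval with probability at least
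$$\sum_jp_j^2T_j^{\lambda-2}\ge\frac1M\Big(\sum_jp_jT_j^{\lambda/2-1}\Big)^2\ge\frac1M\Big(\int_0^1s^{\lambda/2-1}ds\Big)^2=\frac4{M\lambda^2}.$$
Multiplying these bounds proves the claim. □

**THEOREM 1**
Consider the $(1,\lambda)$-ES with spherical mutations.

(a) On $g$, the rule $l_t=1/(t+1)$ gives $D_t\to0$ a.s. and in mean.

(b) On $f_K$, take $\lambda=2$ and $l_t=aD_t$, with $a$ from Lemma 2 for $L=2K$. The expected time until $D_t\le1/2$ is $O(n^2K^2\|x_0\|^2)$.

PROOF: We have $\|x'\|^2=\|x\|^2+2l\langle u_*,x\rangle+l^2$. In case (b), Lemma 2 gives $\mathrm E\|x'\|^2\le\|x\|^2-a^2f_K(x)^2$. Thus $\sum_t\mathrm ED_t^2\le\|x_0\|^2/a^2$, and the claim follows.

In case (a) take $L=2\|x\|+3$. Either Lemma 2 applies, or $g(x)<4Ll$ and hence $\|x\|\le10\sqrt l$. In both cases
$$\mathrm E\|x'\|^2\le\|x\|^2-cl\,\frac{g(x)}{2\|x\|+3}+Cl^{3/2}$$
with constants $c,C>0$. Since $\sum l_t^{3/2}<\infty$, the supermartingale convergence theorem shows that a.s. $\|x_t\|$ converges and $\sum l_tg(x_t)<\infty$. As $\sum l_t=\infty$, the limit is $0$.

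The same inequality bounds $\mathrm E\|x_t\|^2$ uniformly in $t$. Squaring the identity for $\|x'\|^2$ gives $\mathrm E\|x'\|^4\le\|x\|^4+C'l^{3/2}(1+\|x\|^2)$. So $(D_t)$ is bounded in $\mathcal L_2$ and converges in mean as well. □

## III. Counterexample

The function $g$ is strongly convex. Since $g(x)+\frac14=(|x_1|+\frac12)^2+x_2^2+\dots+x_n^2$, it can also be read as the sphere model with one bound constraint, where infeasible offspring are mirrored back.

**THEOREM 2**
Let $n\ge3$, $\lambda\ge2$, $k\ge1$ and $x_0\ne0$. Every $k$-descending $(1,\lambda)$-ES on $g$, in the sense of Definitions 1 and 2, satisfies $\Pr\{D_t\to0\}=0$.

Write $x=(y,z)$ and $u=(u_1,v)$ in $\mathbb R\times\mathbb R^{n-1}$. Let $r=|y|$ be the distance from the ridge. We show that a convergent run must visit the cusp $\{r\le\delta\|x\|^2\}$ infinitely often, whatever its step sizes are. We also show that a $k$-descending strategy stalls with probability at least $1/2$ at each such visit near the optimum.

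In this section $c,C$ are positive constants that depend only on $n$, $\lambda$, $k$ and the law of $u$. Let $c_0=-\mathrm E\min_iu_{i,1}>0$, where $u_{i,1}$ is the first coordinate of the $i$th mutation vector. Fix $\kappa>0$ with
$$\Pr\{\|u\|>\kappa\}>0,\qquad2\lambda\,\mathrm E(\|u\|-\kappa)_+\le c_0/2 .$$
This is possible because the expectation tends to $0$ as $\kappa$ increases to the essential supremum of $\|u\|$. A step is *short* if $\kappa l\le r$ and *long* otherwise. Every step satisfies $\mathrm E\|x'-x\|\le Cl$.

**LEMMA 3**
For one generation with $l>0$:

(a) $\mathrm E\log_+(\max\{r,l\}/r')\le C$.

(b) If $x\ne0$, then $\mathrm E\log_+(\|x\|/\|x'\|)\le C\min\{1,l/\|x\|\}$.

(c) For each $a\ge0$, with probability at least $1/2$,
$$(\sqrt{r'}-a)^2\ge c\max\{(\sqrt r-a)^2,\ l^2/(r+l)\}.$$

There is a constant $\delta_0>0$ such that the following hold if also $\|x\|,l\le\delta_0$:

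(d) If $z\neq0$, then $\mathrm E\log\|z'\|\ge\log\|z\|-Cl$.

(e) A short step has $\mathrm Er'\le r-cl$.

(f) A long step has $\Pr\{r'\le\delta\|x'\|^2\}\ge c\delta l$ for all $0<\delta\le1$.

PROOF: Given $\|u\|$, the density of $u_1$ is at most $C/\|u\|$. By (1), $u_1$ has a bounded density. The selected vector has a density $\pi\le\lambda$ with respect to the law of $u$. Hence $r'/l$ has density at most $C$.

(a) The density bound gives $\mathrm E\log_+(l/r')\le C$, which settles the case $r\le l$. For $r>l$ use
$$\log_+(r/r')\le\log2+1_{\{r'<r/2\}}\log(r/l)+\log_+(l/r')$$
and $\Pr\{r'<r/2\}\le Cl/r$.

(b) The function $\log\|\cdot\|$ is subharmonic in dimension at least two. So $\log(\|x+lu\|/\|x\|)$ has nonnegative mean. It is at most $l\|u\|/\|x\|$, so its negative part has mean at most $Cl/\|x\|$. Selection costs a factor of at most $\lambda$. For $l\ge\|x\|$ use (a) and $\|x'\|\ge r'$.

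(c) Put $s=l/\sqrt{r+l}$. With probability at least $3/4$ all mutation vectors have norm at most $C$. On this event $|\sqrt{r'}-\sqrt r|\le Cs$, and the law of $\sqrt{r'}$ restricted to the event has density at most $C/s$. So with probability at least $1/2$ the event occurs and $|\sqrt{r'}-a|\ge cs$. Then also $|\sqrt r-a|\le|\sqrt{r'}-a|+Cs\le C|\sqrt{r'}-a|$.

(d) Offspring are ranked by
$$\frac{g(x+lu)-\|x\|^2}{l}=H(u)+2\langle z,v\rangle,\qquad H(u)=|y/l+u_1|+2yu_1+l\|u\|^2. \tag{3}$$
Let $\delta_0\le1/4$. For fixed $\|u\|$, the function $H$ has two linear pieces in $u_1$, with slopes of modulus at least $1/2$. So its conditional density is at most $C/\|u\|$. For fixed $u$ and an independent copy $U$, it follows from (1) that
$$\Pr\{|H(U)-H(u)|\le2\|z\|(\|u\|+\|U\|)\}\le C\|z\|(1+\|u\|).$$
Outside this event, (3) and $H$ order $u$ and $U$ in the same way. Thus $\pi_0(u)=\lambda\Pr\{H(U)>H(u)\}^{\lambda-1}$ satisfies $|\pi-\pi_0|\le C\|z\|(1+\|u\|)$. Note that $\pi_0$ depends only on $(u_1,\|v\|)$.

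Let $\xi=\log(\|z+lv\|/\|z\|)$, so that $\xi\le l\|u\|/\|z\|$. Given $(u_1,\|v\|)$, the vector $v$ is uniform on a sphere in dimension $n-1\ge2$. Hence the conditional mean of $\xi$ is nonnegative, and that of $|\xi|$ is at most $2l\|u\|/\|z\|$. Therefore
$$\mathrm E[\pi\xi]\ge\mathrm E[\pi_0\xi]-Cl\,\mathrm E[(1+\|u\|)\|u\|]\ge-Cl .$$

(e) Assume $y\ge0$ by symmetry, and let $\varrho$ be the largest norm of a mutation vector. By (3), $r'\le\min_i|r+lu_{i,1}|+4l\|x\|\varrho+l^2\varrho^2$. For a short step, $|r+lu_{i,1}|\le r+lu_{i,1}+2l(\varrho-\kappa)_+$. Hence $\mathrm Er'\le r-l(c_0/2-C\delta_0)$.

(f) Now $|y/l|<\kappa$. Choose $\kappa<\kappa_1<\kappa_2\le\kappa_3$ with $\Pr\{\kappa_2\le\|u\|\le\kappa_3\}>0$, and put $\gamma=\kappa_2^2-\kappa_1^2$. Consider the event that the first mutation vector satisfies
$$\kappa_2\le\|u\|\le\kappa_3,\qquad|y/l+u_1|\le\gamma\delta l,\qquad\langle z,v\rangle\ge0 .$$
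For small $\delta_0$ the middle condition implies $|u_1|\le\kappa_1$. By Lemma 1(a) the event has probability at least $c\delta l$. On it $\|v\|^2\ge\gamma$, so this offspring has $r'\le\gamma\delta l^2\le\delta\|x'\|^2$. Its value (3) is at most $C\delta_0$.

Any other mutation vector has value (3) at least $|y/l+u_1|-2\delta_0\|u\|$. For small $\delta_0$, all of these exceed $C\delta_0$ with probability at least $1/2$, independently of the first. The first offspring is then selected. □

The next lemma is the only place where descent is assumed. Near the ridge, descent essentially forbids $r$ to grow on average. Short steps reduce $r$, and long steps make it fluctuate. Both reduce the mean of $\sqrt r$, so the total distance that can be travelled is limited.

**LEMMA 4**
There is a constant $\theta>0$ such that every $k$-descending $(1,\lambda)$-ES on $g$ satisfies $\Pr\{x_t\to0\mid\mathcal F_s\}\le1/2$ on the event
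$$\{0<\|x_s\|^2\le\theta,\ \ r_s\le\tfrac\theta4\|x_s\|^2\}.$$

PROOF: Put $b=\|x_s\|^2$. We choose $\theta$ small at the end; the constants $c,C$ do not depend on it. Consider a block of $k$ generations that starts at a time $t\ge s$ with
$$r_t\le\theta b,\qquad\|x_t-x_s\|\le b. \tag{4}$$
In Steps 1 and 2 all expectations are conditional on $\mathcal F_t$.

Let $C_1$ be the constant of Lemma 3(a). Call a step *huge* if $l>b\exp(kC_1+3)$, and let $h$ be the probability that the block contains a huge step. Let $\tilde x_0=x_t,\dots,\tilde x_k$ be the block, frozen just before its first huge step. Denote its step sizes by $bL_j$, with $L_j=0$ after freezing, so that $L_j\le C$. Denote its path length by $bW$. Define
$$q_j=\sqrt{\tilde r_j/b},\qquad Z_j=\|\tilde x_j\|^2/b,\qquad d_j=(q_j-q_0)^2,$$
$$\Lambda=\mathrm E\sum_jL_j,\qquad e=\mathrm E\min\{d_k,1\},\qquad A=2q_0\,\mathrm E(q_0-q_k).$$
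For small $\theta$ we have $1/2\le Z_0\le3/2$. Moreover $d_k\le|q_k^2-q_0^2|\le W$ and $\mathrm EW\le C\Lambda$. Markov's inequality gives
$$\Pr\{\|\tilde x_j\|\notin[\sqrt b/2,\,2\sqrt b]\}\le C\sqrt b\,\Lambda. \tag{5}$$

*Step 1: the cost of moving.* By Lemma 3(c), $\mathrm E\min\{d_{j+1},1\}$ is at least $c\,\mathrm E\min\{d_j,1\}$. It is also at least $c\,\mathrm E[L_j;\text{ step }j\text{ is long}]$. Iterating at most $k$ times, we see that long steps contribute at most $Ce$ to $\Lambda$.

Apply Lemma 3(e) to the short steps outside the event in (5), and $\mathrm Er'\le r+Cl$ to all other steps. This gives
$$\mathrm E(q_k^2-q_0^2)\le-c\Lambda+Ce+C\sqrt b\,\Lambda .$$
Since $q_k^2-q_0^2\ge2q_0(q_k-q_0)$, we obtain for small $\theta$
$$c\Lambda\le A+Ce. \tag{6}$$

*Step 2: the cost of descending.* Let $\bar D=D_t/b=q_0^2+Z_0\in[1/2,2]$, and put
$$G=\log\frac{D_{t+k}}{D_t},\qquad Y=1-\frac{\bar D}{q_k^2+Z_0}-\log_+\frac{Z_0}{Z_k}\le1 .$$
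If there is no huge step, then $G\ge Y$, because $\log a\ge1-1/a$. Conditionally on the history at the first huge step, Lemma 3(a) gives $\mathrm E\log r_{t+k}\ge\log b+3$. Since $D_{t+k}\ge r_{t+k}$, the conditional mean of $G$ is then at least $2$. Consequently
$$0\ge\mathrm EG\ge\mathrm EY+h .$$
By Lemma 3(b) and (5), $\mathrm E\log_+(Z_0/Z_k)\le C\sqrt b\,\Lambda$. For the other part of $Y$, direct calculation gives
$$\begin{aligned}\bar D\Big(1-\frac{\bar D}{q_k^2+Z_0}\Big)&=2q_0(q_k-q_0)+d_k\,\frac{Z_0-2q_kq_0-q_0^2}{q_k^2+Z_0}\\&\ge2q_0(q_k-q_0)+\tfrac1{11}\min\{d_k,1\}-4q_0d_k ,\end{aligned}$$
where we used $q_k^2\le2d_k+2$. As $q_0,\sqrt b\le\sqrt\theta$, we conclude that
$$c(e+h)\le A+C\sqrt\theta\,\Lambda. \tag{7}$$

For small $\theta$, (6) and (7) imply $\Lambda\le CA$, and then $\mathrm EW+2h\le CA$. In particular $A\ge0$. If $q_0>0$, this gives $\mathrm E(q_0-q_k)\ge0$. If $q_0=0$, it gives $\Lambda=0$ and $q_k=0$. Taking $2C\sqrt\theta\le1$, we have in both cases
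$$\mathrm EW+2h\le\mathrm E(q_0-q_k). \tag{8}$$

*Step 3: iteration over blocks.* Put
$$V_j=\min\{\sqrt{r_{s+jk}/b},\sqrt\theta\},\qquad U_j=\min\{\|x_{s+(j+1)k}-x_{s+jk}\|/b,\,1\},$$
and $S_j=V_j+\sum_{i<j}U_i$. The variable $S_j$ is $\mathcal F_{s+jk}$-measurable. While $S_j<\sqrt\theta$, condition (4) holds at $t=s+jk$, and (8) yields
$$\mathrm E[V_{j+1}+U_j\mid\mathcal F_t]\le\mathrm Eq_k+\mathrm EW+2h\le q_0=V_j .$$
So $(S_j)$, stopped on reaching $\sqrt\theta$, is a nonnegative supermartingale with $S_0\le\sqrt\theta/2$. With probability at least $1/2$ it is never stopped. In that case $\|x_{s+jk}\|\ge\sqrt b-b>0$ for all $j$. □

PROOF OF THEOREM 2: Let $E=\{x_t\to0\}=\{D_t\to0\}$. A step with $l_t>\delta_0$ moves the parent by at least a fixed distance with probability at least $1/2$. By the conditional Borel–Cantelli lemma, there are a.s. only finitely many such steps on $E$. Some $l_t$ is positive on $E$, and a positive step a.s. produces $z\ne0$. Hence a.s. on $E$, for all large $t$,
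$$\|x_t\|\le\delta_0,\qquad l_t\le\delta_0,\qquad z_t\ne0. \tag{9}$$

We first claim that $\sum l_t=\infty$ a.s. on $E$. The argument is the classical one by which planar Brownian motion misses points. Fix $s$ and condition on $\mathcal G_s$, with $z_s\neq0$. Stop at the first $t\ge s$ at which (9) fails or $l_s+\dots+l_t>1$. By Lemma 3(d), the stopped process
$$\log\|z_t\|+C\sum_{s\le j<t}l_j$$
is a submartingale. Its positive part is bounded in $\mathcal L_1$, because the expected path length before stopping is at most $C$. So it has a finite limit a.s. On $E\cap\{\sum l_t<\infty\}$, however, there is a.s. an $s$ for which it is never stopped and tends to $-\infty$. This proves the claim.

Next, the long steps alone have an infinite sum a.s. on $E$. Starting from time $s$, stop when (9) fails or just before the sum of the long step sizes exceeds $1$. By Lemma 3(e), the stopped process
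$$r_t+c\sum_{\substack{s\le j<t\\ \text{short}}}l_j-C\sum_{\substack{s\le j<t\\ \text{long}}}l_j$$
is a supermartingale bounded below, so it converges. On $E$, a finite sum of long steps would thus force a finite sum of short steps, contrary to the first claim.

Now apply Lemma 3(f) with $\delta=\theta/4$ and the conditional Borel–Cantelli lemma. Almost surely on $E$, the event of Lemma 4 occurs for infinitely many $s$. At these times $\Pr\{E\mid\mathcal F_s\}\le1/2$. By the zero-one law this conditional probability tends to $1$ a.s. on $E$. Hence $\Pr\{E\}=0$. □

## IV. Lower Bound

The proof of Theorem 2 uses that the parent is always discarded and that the mutation law has a fixed shape. We now drop both restrictions.

**Definition 3**
In an *isotropic strategy with monotone selection*, $\mathcal G_t$ determines lengths $l_{t,1},\dots,l_{t,\lambda}\ge0$ and a selection rule. The offspring are $x_t+l_{t,i}\omega_{t,i}$, where the $\omega_{t,i}\sim\nu$ are independent of each other and of $\mathcal G_t$. From their objective values, the rule chooses $x_{t+1}$ among $x_t$ and the offspring. A chosen offspring must remain chosen if its value alone is lowered. □

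Here $\lambda\ge1$. The lengths and the rule may be random. So the definition covers all rotation invariant mutation laws, including heavy-tailed and self-adapted ones. It covers comma and plus selection, threshold accepting and the Metropolis rule.

In this section $m=n-1$, $x=(y,z)\in\mathbb R^m\times\mathbb R$ and $r=\|y\|$, so that $f_K=Kr+|z|$. The letter $C$ denotes absolute constants.

**THEOREM 3**
There is an absolute constant $C$ with the following property. Let $n\ge3$, and let a descending isotropic strategy with monotone selection run on $f_K$ from $x_0=(y_0,1)$. Then for all $T$,
$$\Pr\{\min_{t\le T}D_t\le1/2\}\le288K\|y_0\|+\lambda T\,(Cn^5/K)^{n-1}.$$

Bounding the success probability does not suffice here, because a descending strategy may spend its gains on moves away from the ridge. We therefore attach the descent condition to a potential by a Lagrange multiplier.

We may assume $K\ge Cn^5$ with $C$ large, since the bound is trivial otherwise. Define
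$$R=\frac1{24K},\qquad P=\min\{r/R,1\},\qquad\varphi(P)=3P-\frac{P^2}2-\frac m{m+1}P^{1+1/m},$$
$$\Phi(x)=\varphi(P)+\min\{(z-1)^2,1\},\qquad\Omega=\{P\le1/2,\ |z-1|<1/2\}.$$
The derivative $\dot\varphi$ lies in $[1,3]$. Thus $0\le\Phi\le4$, and $\Phi\ge1/4$ outside $\Omega$. For $x\in\Omega$ we have $D=f_K(x)\in(1/2,2)$. For such $x$ put $\kappa=1200\sqrt n$ and
$$\mu=\dot\varphi(P)-\kappa R\in[1/2,3],\qquad\Psi(x')=\Phi(x')-\Phi(x)-24\mu D\log(D'/D).$$

Given $l$, call a set $A$ of directions a *lower set* if $\omega\in A$ and $f_K(x+l\tilde\omega)\le f_K(x+l\omega)$ imply $\tilde\omega\in A$.

**LEMMA 5**
For all $x\in\Omega$, all $l\ge0$ and every lower set $A$,
$$\int_A\Psi(x+l\omega)\,d\nu\le(Cn^5/K)^m .$$

PROOF: Since $\Psi(x)=0$, we may assume $l>0$. Let $\Delta$ denote the increment from $x$ to $x'=x+l\omega$. Put
$$\sigma=\frac1{16\sqrt n},\qquad\gamma=\frac\sigma{6n},\qquad\eta=\frac{\gamma^2}{272n^{3/2}},\qquad\ell=\frac\eta{110}.$$
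Both $\eta$ and $\ell$ are of order $n^{-9/2}$. Let $M=\max\{P,P'\}$ and $Q=(\Delta P)^2M^{1/m-1}$, with $Q=0$ if $M=0$. Taylor's formula gives
$$\Delta\varphi\le\dot\varphi(P)\Delta P-(\Delta P)^2/2-Q/(2m).$$
If $l\le1/8$, then $D'\ge D+s$, where $s=\Delta P/24+\Delta z$ satisfies $|s|\le D/2$. Hence
$$D\log(D'/D)\ge s-2s^2\ge s-(\Delta P)^2/144-4l^2 .$$
With $\alpha=2(z-1)-24\mu$, so that $|\alpha|\le73$, we obtain for $l\le1/8$
$$\Psi\le\alpha\Delta z+289l^2+\kappa R\,\Delta P-Q/(2m). \tag{10}$$

*Case 1: $l\le\sigma r$.* Here $R\,\Delta P=\Delta r$. Rotate so that $y$ points along the first axis. Then
$$0\le\Delta r-l\omega_1\le l^2/(2r)\le\sigma l/2 .$$
So $\Delta f_K/(Kl)-\omega_1$ ranges over an interval of length at most $\sigma/2+2/K\le\sigma$. It follows that
$$\omega\in A,\quad\tilde\omega_1\le\omega_1-\sigma\quad\Longrightarrow\quad\tilde\omega\in A. \tag{11}$$
On $A\times A^c$ we therefore have $\omega_1-\tilde\omega_1\le2\sigma-|\omega_1-\tilde\omega_1|$.

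Let $p=\nu(A)$. One of $A$ and $A^c$ has measure at least $1/2$, and conditionally on that set the first coordinate has density at most $\sqrt n$. Since $\omega_1$ has mean zero, (2) gives
$$\int_A\omega_1\,d\nu=\iint_{A\times A^c}(\omega_1-\tilde\omega_1)\,d\nu\,d\nu\le p(1-p)\Big(2\sigma-\frac1{4\sqrt n}\Big)=-\frac{p(1-p)}{8\sqrt n}.$$
The same identity gives $|\int_A\Delta z\,d\nu|\le2lp(1-p)$. Hence $\int_A(\alpha\Delta z+\kappa l\omega_1)\,d\nu\le0$. The first three terms of (10) thus have integral at most $\kappa pl^2/r$.

By (11), either $A\subseteq\{\omega_1<-4\sigma\}$ or $A\supseteq\{\omega_1<-5\sigma\}$. The latter set has measure at least $1/4$. In both cases $\nu(A\cap\{\omega_1<-4\sigma\})\ge p/4$. On this intersection $\Delta r\le-3\sigma l$ and $Q=(\Delta r)^2P^{1/m}/(rR)$. Therefore
$$\int_A\Psi\,d\nu\le\frac{pl^2}r\Big(\kappa-\frac{\sigma^2P^{1/m}}{mR}\Big).$$
The right side is at most $\kappa r\le P$. It is positive only if $P<(m\kappa R/\sigma^2)^m\le(Cn^{5/2}/K)^m$.

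*Case 2: $\sigma r<l\le\ell$.* Put $N=M^{1+1/m}\le1$ and $B=\{\omega:|\Delta r|<\gamma r\}$. Outside $B$ we have $|\Delta P|\ge\gamma M/2$, and so $Q\ge\gamma^2N/4$. We claim that
$$\int_{A\cap B}N\,d\nu\le16\sqrt n\int_{A\setminus B}N\,d\nu+\Big(\frac6{\gamma K}\Big)^m. \tag{12}$$

If $2l\ge\gamma Kr$, then Lemma 1(c) gives $\nu(B)\le\nu\{\|\Delta y\|\le3r\}\le(6/(\gamma K))^m$, and (12) follows.

Suppose that $2l<\gamma Kr$ and that $A$ meets $B$. Then $A$ contains $B_-=\{r'\le(1-2\gamma)r\}$. Consider the homothety of $\mathbb R^m$ with center $(1-\sigma)y$ and ratio $1-1/(2n)$. It maps the ball $\{\|y'-y\|\le l\}$ into itself, maps $\{r'\le(1+\gamma)r\}$ into $\{r'\le(1-2\gamma)r\}$, and retains at least half of any volume. Apply Lemma 1(b) to $B_-$, and Lemma 1(c) to the convex set $\{r'\le(1+\gamma)r\}$, which contains $y$. This gives $\nu(B_-)\ge\nu(B)/(4\sqrt n)$. Finally, $N\le4P^{1+1/m}$ on $B$ and $N=P^{1+1/m}$ on $B_-$. This proves (12).

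By (12) and the choice of $\eta$,
$$\int_A\frac Q{2m}\,d\nu\ge2\eta\int_AN\,d\nu-\Big(\frac6{\gamma K}\Big)^m .$$
Put $\rho=l/\ell\le1$. The first two terms of (10) are at most $110l=\eta\rho$. Hence
$$\int_A\Psi\,d\nu\le\Big(\frac6{\gamma K}\Big)^m+\int(\kappa RM-\eta N)_+\,d\nu+\eta\int(\rho-N)_+\,d\nu .$$
The first integrand is at most $M$, and it vanishes unless $M<(\kappa R/\eta)^m\le(Cn^5/K)^m$. The second vanishes unless $M<\rho^{m/(m+1)}$, which forces $\|\Delta y\|\le2R\rho^{m/(m+1)}$. By Lemma 1(c) its integral is at most
$$\rho\,\big(2R\rho^{m/(m+1)}/l\big)^m=\rho^{1/(m+1)}(2R/\ell)^m\le(Cn^{9/2}/K)^m .$$

*Case 3: $l>\ell$.* We have $6\le24\mu D\le144$. If $Kr'\ge4$, then $\Psi\le4-6\log2<0$. Otherwise $\Psi\le4+144\log(4/(Kr'))$ and $\|\Delta y\|\le5/K\le l/2$. The mean of $\log(1/\|w\|)$ over the unit ball of $\mathbb R^m$ is $1/m$. So Lemma 1(b) gives
$$\int\Psi_+\,d\nu\le2\Big(\frac4{K\ell}\Big)^m\Big(4+\frac{144}m\Big)\le(Cn^{9/2}/K)^m .$$
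□

PROOF OF THEOREM 3: Let $x_t\in\Omega$. Given $\mathcal G_t$ and the other directions, the directions for which offspring $i$ is chosen form a lower set. Keeping the parent contributes $\Psi=0$. Summing Lemma 5 over $i$ yields
$$\mathrm E[\Psi(x_{t+1})\mid\mathcal F_t]\le\lambda(Cn^5/K)^m .$$
The multiplier $24\mu D_t$ is positive and $\mathcal F_t$-measurable, and the strategy is descending. So the same bound holds for $\mathrm E[\Phi(x_{t+1})-\Phi(x_t)\mid\mathcal F_t]$.

Let $\tau$ be the first time outside $\Omega$. Then
$$\tfrac14\Pr\{\tau\le T\}\le\mathrm E\,\Phi(x_{\min\{\tau,T\}})\le72K\|y_0\|+\lambda T(Cn^5/K)^m .$$
Since $f_K>1/2$ on $\Omega$, the theorem follows. □

The exponent $n-1$ cannot be raised. The $(1+1)$-ES with $l_t=\|x_t\|$ is descending. By Lemma 1(b), its offspring has norm at most $\|x_t\|/(4K)$ with probability at least $(8K)^{1-n}/(4\sqrt n)$. Such an offspring halves the error, because $\|x\|\le f_K(x)\le2K\|x\|$. So $4\sqrt n\,(8K)^{n-1}$ evaluations suffice on average.

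## V. Discussion

The conditions of [1] were offered as sufficient ones. Theorem 2 shows that on a strongly convex function their basic premise can exclude convergence, although the algorithm of [1] solves the problem with a fixed schedule. No weakening of the uniform integrability condition, or of the condition on the rates $c_t$, can repair this. Nor can better information about the gradient, since the step size rule may already know the function.

Theorem 3 limits the rates that the method can deliver. Suppose that a strategy of Definition 3, started at $(0,1)$ on $f_K$, satisfies $\mathrm E[D_{t+1}\mid\mathcal F_t]\le(1-c)D_t$ with a constant $c\in(0,1]$. Markov's inequality at time $\lceil2/c\rceil$ then gives $c\le6\lambda(Cn^5/K)^{n-1}$. For $K=n^6$, every descending strategy of this class needs $n^{\Omega(n)}$ evaluations to halve the error, whereas the $(1,2)$-ES of Theorem 1 needs polynomially many. On this problem, allowing random deteriorations leaves the elitist exponent of $K$ unchanged. A smaller exponent requires generations in which the error is *expected* to grow.

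The results have limits. They concern one parent and isotropic mutations, so recombination and covariance adaptation are not covered. Expectations are conditional on the past parents, as in a one-step progress calculation. We make no claim for the coarser filtration generated by the values $D_t$ alone, which is the one formally named in [1]. Theorem 3 is proved only for $k=1$ and for starting points near the ridge, and the factor $n^5$ has not been optimized.

Potentials that involve the position, as in Theorem 1, or the step size, as in [13], are not excluded. Our results show that a martingale theory covering nonsmooth convex problems must use more than powers or the logarithm of the error. It remains open which convex functions admit a convergent descending $(1,\lambda)$-ES.
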